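\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\let\labelindent\relax
\usepackage[inline]{enumitem}

\newcommand{\NX}{{n_{\mathrm{x}}}}
\newcommand{\NY}{{n_{\mathrm{y}}}}
\newcommand{\NU}{{n_{\mathrm{u}}}}
\newcommand{\NP}{{n_{\mathrm{p}}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Se}{\Sigma_{\mathrm{e}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{thm}{Theorem}
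\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{The Curse of Dimensionality in Identification of LPV-SS Models with Innovation Noise:\\ White versus Replayed Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether linear parameter-varying state-space (LPV-SS) models in innovation form, with affine dependence on the scheduling signal, can be identified in polynomial time. The system and its predictor are assumed to be exponentially stable in the fourth and second moment, respectively, and accuracy is measured by the prediction error on white validation data. The answer depends on the experiment. If the scheduling signal is white (i.i.d.), then no polynomial-time method exists, under the learning with errors assumption of cryptography. This holds already for one scheduling signal, for every nondegenerate distribution that has finite moments of all orders and can be sampled efficiently, and for any input of polynomial amplitude. If the user can replay pieces of white scheduling exactly, then one non-adaptive experiment of polynomial length suffices. A Ho-Kalman realization on a randomly sampled Hankel matrix then gives, in polynomial time, a process and noise model of at most the true order, with a mean-square stable predictor and nearly optimal prediction error. Neither minimality nor a lower bound on the Hankel singular values is required.
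\end{abstract}

\section{Introduction}

Most \textit{linear parameter-varying} (LPV) control designs start from a \textit{state-space} (SS) model, and much effort has gone into estimating such models from data. The usual description of the data-generating system is the innovation form
\begin{subequations}\label{eq:ss}
\begin{align}
x(t+1)&=\cA(p(t))x(t)+\cB(p(t))u(t)+\cK(p(t))e(t),\\
y(t)&=\cC(p(t))x(t)+\cD(p(t))u(t)+e(t),
\end{align}
\end{subequations}
with state $x(t)\in\R^\NX$, input $u(t)\in\R^\NU$, output $y(t)\in\R^\NY$, scheduling variable $p(t)\in\R^\NP$, and i.i.d.\ noise $e(t)\sim\mathcal N(0,\Se)$. All five matrix functions are affine: with $p_0=1$,
\begin{equation}\label{eq:affine}
\cA(p)=\sum_{i=0}^\NP A_ip_i,\quad\ldots,\quad\cK(p)=\sum_{i=0}^\NP K_ip_i .
\end{equation}

The available methods include:
\begin{enumerate*}[label=\roman*)]
\item subspace schemes, which regress on products of shifted scheduling signals, explicitly or through a kernel~\cite{Verdult05,Wingerden09,Cox21};
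\item correlation analysis followed by a Ho-Kalman realization on selected rows and columns of the Hankel matrix~\cite{Cox18};
\item local minimization of the prediction error~\cite{Wills11}; and
\item schemes for periodic scheduling~\cite{Felici07}.
\end{enumerate*}
The main obstacle is that the number of products grows exponentially with the memory of the system. This is known as the curse of dimensionality. It also appears in finite-sample analyses of switched and bilinear systems. The bound of~\cite{Sattar25} is exponential in the history length. The bound of~\cite{Racz25} contains the inverse probabilities of the selected switching sequences, and finding the selection may require an exponential search.

Cox and T\'oth~\cite{Cox16} single out efficient estimation of~\eqref{eq:ss} as a central open problem. They pass to a \textit{moving average with exogenous inputs} (MAX) form, whose coefficients remain multi-linear in $p$ even if both $\cK$ and $\cC$ vary, and they study uniqueness of the prediction error estimate under white scheduling. Their form roughly halves the exponent in the number of parameters. This leaves the question of whether the exponential growth is a defect of the methods or a property of the problem.

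In this paper, we show that the obstacle lies in the experiment. Let one number $s$ bound the dimensions, the gains, the stability constants, and the inverse of the required accuracy. Stability is understood in the moment sense of Section~\ref{sec:iir}, and accuracy refers to the prediction error on white validation data. We prove two results.
\begin{enumerate}[label=\arabic*)]
\item Under white scheduling, no method runs in time polynomial in $s$, provided that the \textit{learning with errors} (LWE) problem is hard (Theorem~\ref{thm:hard}). This holds for $\NP=\NU=\NY=1$ and for every normalized, efficiently samplable scheduling distribution with finite moments, such as a binary, uniform or Gaussian one. It holds for the process model alone and for the noise model alone.
\item If pieces of white scheduling can be replayed exactly, then the same class is identified in time polynomial in $s$, by a model of the form~\eqref{eq:ss} and of order at most $\NX$ (Theorem~\ref{thm:easy}). This result needs no computational assumption. The scheduling signal is still exactly white on every window of length $s^2$.
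\end{enumerate}

A similar contrast is known in learning theory. Models with discrete symbols can encode noisy parities and are therefore believed to be hard to learn from independent examples~\cite{Mossel06}. They become learnable with adaptive queries, which may be exact~\cite{Beimel00} or, if the output need not be a state-space model, approximate~\cite{Golowich25}. The parity encoding does not directly apply to~\eqref{eq:ss}, because an affine function cannot round a real-valued signal to a symbol and successive outputs depend on overlapping windows of one signal. We hide the secret in the phase of a cosine, an idea used for periodic neurons in~\cite{Song21}, and we remove the overlap with a multi-linear gate. The lower bound of~\cite{Tsiamis21} is of a different kind: it concerns the number of samples needed to recover the parameters of poorly excited time-invariant systems. Our algorithm borrows repeated experiments from time-varying identification~\cite{Verhaegen95}, sampled Gramian factors from data-driven balancing~\cite{Gosea22}, and the treatment of the noise as an additional input from~\cite{Cox16}.

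Section~\ref{sec:iir} gives the impulse response representation and the problem setting. Section~\ref{sec:white} treats white scheduling, Section~\ref{sec:replay} treats replayed scheduling, and Section~\ref{sec:concl} concludes.

\section{Impulse Response Representation}\label{sec:iir}

\subsection{Markov coefficients}

We write $|\cdot|$ for the Euclidean and spectral norms, and $\|X\|_r=(\E|X|^r)^{1/r}$. Every data record starts from $x(1)=0$. With $\cF=[\,\cB\ \ \cK\,]$, iteration of~\eqref{eq:ss} gives
\begin{equation}\label{eq:iir}
y(t)=(\cG u)(t)+(\cH e)(t)=\sum_{k=0}^{t-1}\big(g_k(t)u(t-k)+h_k(t)e(t-k)\big).
\end{equation}
The \emph{Markov coefficients} are $g_0(t)=\cD(p(t))$, $h_0(t)=I$ and, for $k\ge1$,
\begin{equation}\label{eq:markov}
[\,g_k(t)\ \ h_k(t)\,]=\cC(p(t))\cA(p(t-1))\cdots\cA(p(t-k+1))\cF(p(t-k)).
\end{equation}
If only finitely many of them are nonzero, then~\eqref{eq:iir} is an LPV-MAX system. Put $\tilde\cA=\cA-\cK\cC$. The inverse noise filter $\cH^{-1}$ has the coefficient $I$ at lag $0$, and at lag $k\geq1$ it has the coefficient
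\begin{equation}\label{eq:inverse}
-\cC(p(t))\tilde\cA(p(t-1))\cdots\tilde\cA(p(t-k+1))\cK(p(t-k)).
\end{equation}

\subsection{Problem setting}

A scheduling sequence is called \emph{white} if it is i.i.d.\ with distribution $\mu$. We assume throughout:
\begin{enumerate}[label=\bfseries A\arabic*,ref=A\arabic*]
\item\label{ass:mu} The distribution $\mu$ has zero mean, identity covariance and finite moments of all orders, and it can be sampled in polynomial time.
\end{enumerate}
The mean and covariance are only a normalization, as~\eqref{eq:affine} is preserved by invertible affine changes of $p$. For an integer $s\ge2$, the class $\cS_\mu(s)$ consists of the systems that satisfy:
\begin{enumerate}[label=\bfseries A\arabic*,ref=A\arabic*,resume]
\item\label{ass:class} The numbers $\NX,\NU,\NY,\NP$, $\E|p|^4$, $|\Se|$, $|\Se^{-1}|$ and the norms of all matrices in~\eqref{eq:affine} are at most $s$. For white $p$, all $k\ge0$, and $\rho=1-1/s$, the products $\Phi_k=\cA(p(k))\cdots\cA(p(1))$ and $\tilde\Phi_k=\tilde\cA(p(k))\cdots\tilde\cA(p(1))$ satisfy
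\begin{equation}\label{eq:stab}
\|\Phi_k\|_4\le s\rho^k,\qquad\|\tilde\Phi_k\|_2\le s\rho^k .
\end{equation}
\end{enumerate}
These classes increase with $s$. If $\cA$ and $\tilde\cA$ are uniformly exponentially stable on the support of $\mu$ and $\Se\succ0$, then the system belongs to $\cS_\mu(s)$ for large $s$. For $\rho<\gamma\le1$ and $X_k=\Phi_k\cF(p(0))$, define the Gramians
\begin{equation}\label{eq:gram}
P_\gamma=\sum_{k\ge0}\gamma^{-2k}\,\E X_kX_k^\top,\qquad
Q_\gamma=\sum_{k\ge0}\sum_{i=0}^{\NP}\gamma^{-2k}\,\E\,\Phi_k^\top C_i^\top C_i\Phi_k .
\end{equation}
We call the system \emph{well-conditioned} if $P_1,Q_1\succeq I/s$. This is assumed only where stated.

A \emph{predictor} computes $\hat y(t)$ from $p,u$ up to time $t$ and $y$ up to time $t-1$. A \emph{validation record} is a fresh record with white $p$ and i.i.d.\ $u(t)\sim\mathcal N(0,I)$, where $p,u,e$ are independent. The loss of a predictor on such a record is
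\begin{equation}\label{eq:loss}
V_\infty=\sup_{t\geq1}\E|\varepsilon(t)|^2,\qquad\varepsilon=y-\hat y .
\end{equation}
A model of the form~\eqref{eq:ss} with filters $\hat\cG,\hat\cH$ has $\varepsilon=\hat\cH^{-1}(y-\hat\cG u)$. In that case $\varepsilon(t)$ is a sum of $t$ uncorrelated terms whose variances depend only on the lag. Hence, $\E|\varepsilon(t)|^2$ is nondecreasing and~\eqref{eq:loss} is the asymptotic $\ell_2$ loss of~\cite{Cox16}. Its least value is $\Tr(\Se)$. Given $s$ and one record from an unknown system in $\cS_\mu(s)$, the task is to find a predictor with
\begin{equation}\label{eq:goal}
V_\infty\le\Tr(\Se)+1/s .
\end{equation}
Algorithms may be randomized. They handle real numbers with polynomially many bits, and we suppress the resulting exponentially small rounding errors.

\section{Identification of a MAX Model under White Scheduling}\label{sec:white}

\subsection{Computational assumption}

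The lower bound rests on the following assumption.
\begin{enumerate}[label=\bfseries A\arabic*,ref=A\arabic*,resume]
\item\label{ass:lwe} For no constant $c$ is there a polynomial-time test with the following property for all large $n$ and all integers $d\in[n^c,2n^c]$. The test receives polynomially many pairs $(a^j,b^j)\in\Z_d^n\times\Z_d$, with independent uniform $a^j$. It accepts with probability at least $1/2$ if
\begin{equation}\label{eq:lwe}
b^j=z^\top a^j+\xi^j\pmod d
\end{equation}
for any fixed $z\in\{-1,1\}^n$ and integers $|\xi^j|\le n$. It accepts with probability at most $1/4$ if the $b^j$ are uniform and independent of everything else.
\end{enumerate}
This is the LWE assumption of~\cite{Regev09} for polynomial moduli and binary secrets. Reductions from the usual form to binary secrets are given in~\cite{Brakerski13,Micciancio18}. We use only~\ref{ass:lwe} as stated.

In this section, $\NP=1$, $\mu$ is fixed, $n$ is large, and constants may depend on $\mu$. A quantity is \emph{negligible} if it is $O(n^{-c})$ for every $c$. The construction uses the affine factors
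\[
\omega(\alpha,p)=\frac{1+\ii\alpha p}{\sqrt{1+\alpha^2}},\qquad
|\omega|^2=1+\frac{\alpha^2}{1+\alpha^2}(p^2-1).
\]
Changing the sign of $\alpha$ reverses the argument $\arctan(\alpha p)$ of $\omega$ and leaves its modulus unchanged. As $\E p^2=1$, we have $\E|\omega|^2=1$ and $\E|\omega|^8\le1+O(\alpha^4)$ for $|\alpha|\le1$. Therefore, for white $p$,
\begin{equation}\label{eq:mom}
\sum_j\alpha_j^4\le1\quad\Longrightarrow\quad
\Big\|\prod_j\omega(\alpha_j,p(j))\Big\|_2=1,\quad
\Big\|\prod_j\omega(\alpha_j,p(j))\Big\|_8=O(1).
\end{equation}

\subsection{Uniform phases}

Let $\alpha_1,\ldots,\alpha_{n^7}$ list each of the numbers $2^{-l}n^{-2}$, $l=1,\ldots,n$, exactly $n^6$ times, beginning and ending with $n^{-2}/2$. The \emph{phase} of a block $\sigma\in\R^{n^7}$ is $\vartheta(\sigma)=\sum_j\arctan(\alpha_j\sigma_j)$ modulo $2\pi$.

\begin{lem}\label{lem:phase}
For a white block and any arc $\mathcal I$, the probability of $\vartheta\in\mathcal I$ differs from $\operatorname{length}(\mathcal I)/2\pi$ by $O(n2^{-n})$.
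\end{lem}
\begin{proof}
Let $p,p'$ be independent samples of $\mu$. Choose $c$ such that the event $|p|,|p'|\le c$, $|p-p'|\ge1/c$ has positive probability. For an integer $1\le k<2^n$, take $l$ with $2^{l-1}\le k<2^l$, and put $\alpha=2^{-l}n^{-2}$. On this event, $Y=k|\arctan\alpha p-\arctan\alpha p'|$ lies between $n^{-2}/(4c)$ and $2cn^{-2}$. Hence, for some $c'>0$,
\[
|\E\exp(\ii k\arctan\alpha p)|^2=\E\cos Y\le1-c'n^{-4}.
\]
The weight $\alpha$ occurs $n^6$ times, so $|\E\exp(\ii k\vartheta)|\le\exp(-c'n^2/2)\le2^{-n}$. By the Erd\H os-Tur\'an inequality~\cite[Ch.~1]{Montgomery94}, the difference in the lemma is at most a constant times $1/k_0+\sum_{k=1}^{k_0}|\E\exp(\ii k\vartheta)|/k$, for any $k_0$. Take $k_0=2^n-1$.
\end{proof}

\subsection{A multi-linear gate}

One LWE sample will be placed in $n$ consecutive blocks, that is, in a segment of length $\Lambda=n^8$. Segments that overlap it must then have no visible effect on the output. We achieve this with a gate that, on typical records, cannot open twice within $\Lambda$ steps.

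Put $m=n^{20}$ and $\bar\ell=\lceil\log_2\Lambda\rceil$. For $0\le\ell<\bar\ell$, let $w^\ell_j=(-1)^{\lfloor j/2^\ell\rfloor}$. Define the trigonometric polynomial
\[
\phi(Z)=\sum_{j\ge n/2}\binom nj\chi(Z)^j(1-\chi(Z))^{n-j}=\sum_{|k|\le6n}\phi_k\exp(\ii kZ),\qquad
\chi(Z)=\Big(\frac{1+\sin Z}2\Big)^6 .
\]
On the real line, $0\le\phi\le1$, and so $|\phi_k|\le1$. For a window $\sigma\in\R^m$, set
\begin{equation}\label{eq:gate}
Z_\ell(\sigma)=\frac1{\sqrt m}\sum_{j=1}^mw^\ell_j\sigma_j,\qquad
\Gamma_\ell(\sigma)=\sum_{|k|\le6n}\phi_k\prod_{j=1}^m\omega\Big(\frac{kw^\ell_j}{\sqrt m},\sigma_j\Big).
\end{equation}
The function $\Gamma_\ell$ is real, as the terms $k$ and $-k$ are conjugate, and it is affine in each $\sigma_j$. Call a window \emph{regular} if $\max_j|\sigma_j|\le n$ and $|m^{-1}\sum_j\sigma_j^2-1|\le n^{-4}$. A white window is irregular with negligible probability. This follows from Markov's inequality, since all moments of $\mu$ are finite and $\|m^{-1}\sum_j\sigma_j^2-1\|_r=O(m^{-1/2})$ for each fixed $r$.

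\begin{lem}\label{lem:gate}
For large $n$ and all $\ell$:
\begin{enumerate}[label=(\alph*)]
\item on regular windows, $|\Gamma_\ell-\phi(Z_\ell)|\le1/10$;
\item on regular windows with $\sin Z_\ell\le1/10$, $|\Gamma_\ell|\le4\cdot2^{-n}$;
\item for a white window, $\|\Gamma_\ell\|_4\le2$ and $\E|\Gamma_\ell|$ is at least a positive constant.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a regular window and put $\eta_j=w^\ell_j\sigma_j/\sqrt m$, so that $|\eta_j|\le n^{-9}$. The product in~\eqref{eq:gate} equals $\exp(\ii kZ_\ell+\psi(k))$, where
\[
\psi(k)=\sum_j\big(\log(1+\ii k\eta_j)-\ii k\eta_j\big)-\frac m2\log\Big(1+\frac{k^2}m\Big).
\]
This function is analytic on the complex disc $|k|\le n^2$, where
\[
|\psi(k)|\le\frac{|k|^2}2\Big|\sum_j\eta_j^2-1\Big|+|k|^3\sum_j|\eta_j|^3+\frac{|k|^4}m\le\frac12+2n^{-3}+n^{-12}\le1 .
\]
By Cauchy's estimate, $\exp\psi(k)=\sum_r\lambda_rk^r$ with $\lambda_0=1$ and $|\lambda_r|\le3n^{-2r}$. Consequently,
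\begin{equation}\label{eq:series}
\Gamma_\ell=\sum_{r\ge0}\lambda_r(-\ii)^r\phi^{(r)}(Z_\ell).
\end{equation}
Bernstein's inequality gives $|\phi^{(r)}|\le(6n)^r$ on the real line. Hence, the terms with $r\ge1$ sum to $O(1/n)$, which proves (a).

Let $\sin Z_\ell\le1/10$. For complex $Z$ with $|Z-Z_\ell|\le1/10$, we have $|1+\sin Z|\le1.201$, hence $|\chi(Z)|\le1/20$ and $|\phi(Z)|\le2^n(21/400)^{n/2}\le2^{-n}$. Cauchy's estimate gives $|\phi^{(r)}(Z_\ell)|\le(10n)^r2^{-n}$ for $r\le n$. Using Bernstein's inequality for $r>n$, we bound~\eqref{eq:series} by $3\cdot2^{-n}\sum_{r\le n}(10/n)^r+3\sum_{r>n}(6/n)^r$. This proves (b).

By~\eqref{eq:mom}, $\|\Gamma_\ell\|_8=O(n)$. By H\"older's inequality, irregular windows thus contribute a negligible amount to $\|\Gamma_\ell\|_4$, and (a) gives the first bound in (c). By the Berry-Esseen theorem, $Z_\ell$ tends in distribution to $\mathcal N(0,1)$, uniformly in $\ell$. So, with probability bounded away from zero, the window is regular and $\chi(Z_\ell)\ge3/4$. Then the binomial tail $\phi(Z_\ell)$ is at least $9/10$, and $\Gamma_\ell\ge4/5$ by (a).
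\end{proof}

\subsection{The hard systems}

Let $L=\bar\ell m+\Lambda+1$. Split $p(t+1),\ldots,p(t+L-1)$, in this order, into $\bar\ell$ windows of length $m$ and a segment of $n$ blocks of length $n^7$. Let $Z_{\ell,t}$ and $\Gamma_{\ell,t}$ be the values of~\eqref{eq:gate} on window $\ell$, and put $G_t=\prod_\ell\Gamma_{\ell,t}$. Denote the blocks by $\sigma^{1,t},\ldots,\sigma^{n,t}$. For $z\in\{-1,1\}^n$ and $\beta=4^{-\bar\ell}$, define
\begin{equation}\label{eq:f}
f_t=\beta G_t\operatorname{Re}\prod_{i=1}^n\prod_{j=1}^{n^7}\omega(z_i\alpha_j,\sigma^{i,t}_j)
=\beta G_tR_t\cos\Big(\sum_{i=1}^nz_i\vartheta(\sigma^{i,t})\Big),
\end{equation}
where $R_t$ is the modulus of the double product. Neither $G_t$ nor $R_t$ depends on $z$. As $n\sum_j\alpha_j^4\le1$, \eqref{eq:mom} and Lemma~\ref{lem:gate} give, for white $p$,
\begin{equation}\label{eq:small}
\|R_t\|_2=1,\qquad\|\beta G_tR_t\|_2\le1/2 .
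\end{equation}
Consider the scalar LPV-MAX systems with $\Se=1$, $y(t)=e(t)$ for $t\le L$, and
\begin{equation}\label{eq:hard}
y(t+L)=e(t+L)+f_t\,v(t),\qquad t\geq 1,
\end{equation}
where either $v=u$ (the \emph{process case}) or $v=e$ (the \emph{noise case}).

\begin{lem}\label{lem:class}
There is an integer $c_1$ such that, for large $n$, $s=n^{c_1}$ and every $z$, both systems~\eqref{eq:hard} have a minimal realization in $\cS_\mu(s)$, and $\E|f_1v(1)|\ge4s^{-1/2}$ on a validation record. If $\mu$ is uniform on $\{-1,1\}$, then in addition $|\Phi_k|,|\tilde\Phi_k|\le s\rho^k$ for all scheduling sequences with values in $[-1,1]$.
\end{lem}
\begin{proof}
Use a state with layers $0,\ldots,L-1$, each of complex dimension at most $12n+1$, written in real coordinates. The signal $v$ enters layer $0$ through a constant $\cB$ or $\cK$. The matrix $\cA(p)$ moves layer $j-1$ to layer $j$ and applies the factors of~\eqref{eq:f} that contain $p(t+j)$. A gate window copies a scalar to $12n+1$ coordinates, multiplies them by the factors in~\eqref{eq:gate}, and adds them with weights $\phi_k$ in its last step. The output map is $\beta$ times the real part of the last layer. This realization is affine, and its order and norms are polynomial in $n$.

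We have $\Phi_k=0$ for $k\ge L$. For $k<L$, each of the at most $L$ nonzero blocks of $\Phi_k$ is a product of independent pieces. These are at most $\bar\ell$ complete gate windows, at most two incomplete ones, and a part of the final segment. By Lemma~\ref{lem:gate} and~\eqref{eq:mom}, their norms $\|\cdot\|_4$ are at most $2$, $n^{O(1)}$ and $O(1)$, respectively. As $2^{\bar\ell}\le2\Lambda$, we get $\|\Phi_k\|_4\le n^{O(1)}$.

In the process case, $\tilde\cA=\cA$. In the noise case, $\tilde\cA$ closes the layers into a cycle of length $L$, and each complete turn multiplies by an independent copy of $-f_t$. A path of $k$ steps consists of at least $k/L-2$ complete turns and at most two further pieces, which are bounded as above. By~\eqref{eq:small}, $\|\tilde\Phi_k\|_2\le n^{O(1)}2^{-k/L}$. Thus~\ref{ass:class} holds for large $c_1$.

For sequences with values $\pm1$, every window is regular and $|\omega|=1$. Hence, the same bounds hold for each such sequence. They extend to values in $[-1,1]$ by convexity, because $\cK$ and $\cC$ are constant and both products are therefore affine in each $p(j)$.

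Now restrict the realization to its reachable subspace, and project orthogonally onto the complement of the unobservable subspace. Both subspaces are invariant under $\cA$ and $\tilde\cA$. The resulting minimal realization thus replaces all matrices and products by compressions, which does not increase their norms.

Finally, let $\Pi$ be the double product in~\eqref{eq:f}. Since $\E\omega^2=(1-\alpha^2)/(1+\alpha^2)>0$, we have $\E(\operatorname{Re}\Pi)^2=(1+\E\Pi^2)/2\ge1/2$. Together with $\|\Pi\|_4=O(1)$, H\"older's inequality bounds $\E|\operatorname{Re}\Pi|$ below by a positive constant. Lemma~\ref{lem:gate}(c), independence and $\bar\ell=O(\log n)$ now give $\E|f_1v(1)|\ge n^{-O(1)}$.
\end{proof}

\subsection{Lower bound}

A \emph{polynomial-time method with white scheduling} is an algorithm with the following properties, for some constant $c$. It is given $s$ and, in advance, a white scheduling sequence of length $s^c$. It chooses each input $u(t)$, with $|u(t)|\le s^c$, after seeing the outputs before time $t$. Within time $s^{O(1)}$, it returns a predictor of any form that can be evaluated in time $(st)^{O(1)}$. White Gaussian inputs are covered, as clipping them at $s^c$ has a negligible effect.

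\begin{thm}\label{thm:hard}
Let $\mu$ be any distribution on $\R$ that satisfies~\ref{ass:mu}, and let~\ref{ass:lwe} hold. Then no polynomial-time method with white scheduling achieves~\eqref{eq:goal} with probability at least $2/3$ for all $s$ and all systems in $\cS_\mu(s)$.

This remains true for minimal LPV-MAX systems with $\NU=\NY=1$, and under either of the further restrictions $\cK=0$ or $\cB=0$, $\cD=0$. For $\mu$ uniform on $\{-1,1\}$, it also remains true if~\eqref{eq:stab} is required for every individual scheduling sequence with values in $[-1,1]$.
\end{thm}
\begin{proof}
Suppose that a method succeeds on the systems~\eqref{eq:hard} in one of the two cases, with $s=n^{c_1}$. We construct a test that contradicts~\ref{ass:lwe}.

\emph{Step 1: an experiment with the true system.} Run the method. Apply its predictor to $s^2$ independent validation records of length $L+1$, and accept if the average of $Y=\sgn(\hat y(L+1))\,y(L+1)$ is at least $s^{-1/2}$. Put $\bar y=f_1v(1)$. If~\eqref{eq:goal} holds, then $\E(\hat y(L+1)-\bar y)^2\le1/s$. The inequality $\sgn(\hat y)\bar y\ge|\bar y|-2|\hat y-\bar y|$ and Lemma~\ref{lem:class} give $\E Y\ge2s^{-1/2}$, while $\E Y^2\le2$. By Chebyshev's inequality, the experiment accepts with probability at least $2/3-2/s$.

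Let $N$ be the total length of all records, which is polynomial in $n$. Choose $c_2$ with $n^{c_2}\ge n^2N^2$, and let $d\in[n^{c_2},2n^{c_2}]$. The test simulates this experiment from the pairs $(a^j,b^j)$, enforcing the time and amplitude limits of the method and its predictor.

\emph{Step 2: the gate separates the segments.} We consider only times $t\ge1$ for which $t+L$ lies in the record. Call $t$ \emph{active} if $\sin Z_{\ell,t}>1/10$ for all $\ell$. Call a record regular if all its windows of length $m$ are regular. For $0<\delta<\Lambda$, write $\delta$ as $2^\ell$ times an odd number. Then $\ell<\bar\ell$ and $w^\ell_{j+\delta}=-w^\ell_j$. All but $2\delta$ terms cancel in $Z_{\ell,t}+Z_{\ell,t+\delta}$, so in a regular record
\[
|Z_{\ell,t}+Z_{\ell,t+\delta}|\le2\Lambda n/\sqrt m=2/n .
\]
Hence, $t$ and $t+\delta$ cannot both be active. The segments of the active times are therefore disjoint.

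\emph{Step 3: simulation of the scheduling.} Generate each record forward in time. Whether $t$ is active is determined by $p$ up to time $t+\bar\ell m$. If the sequence has been generated exactly up to such a time and $t$ is active, take a new pair $(a,b)$ and generate the next $n$ blocks as follows. For block $i$, draw white blocks until the phase falls in $[2\pi a_i/d,\,2\pi(a_i+1)/d)$, and abort after $nd$ unsuccessful trials. We then call $t$ \emph{planted}. In all other cases, draw the next value of $p$ from $\mu$. Set
\[
\tilde f_t=\beta G_tR_t\cos(2\pi b/d)\ \text{ if $t$ is planted},\qquad\tilde f_t=0\ \text{ otherwise}.
\]
Generate the outputs from~\eqref{eq:hard} with $\tilde f_t$ in place of $f_t$, and accept as in Step~1. This takes polynomial time and does not use $z$.

Compare this with an ideal procedure, which draws a white block and defines $a_i$ as the index of the arc that contains its phase. Given $a_i$, and unless the simulation aborts, the block has the same distribution in both procedures. By Lemma~\ref{lem:phase}, the distributions of $a_i$ are within $O(dn2^{-n})$ in total variation, and the probability of aborting is at most $\exp(-n/2)$ per block. Up to a negligible error, we may therefore analyse the ideal procedure. There, $p$ is exactly white, because each step appends fresh white samples whose number is determined by the past.

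\emph{Step 4: pairs of the form~\eqref{eq:lwe}.} All records are regular, except with negligible probability. In regular records, every active time is planted by Step~2. For such a time, $\sum_iz_i\vartheta(\sigma^{i,t})$ is within $4\pi n/d$ of $2\pi b/d$ modulo $2\pi$, and $\beta|G_t|\le1$. For the other times, Lemma~\ref{lem:gate}(a,b) gives $\beta|G_t|\le4\cdot2^{-n}$. Hence, for all $t$,
\begin{equation}\label{eq:close}
|f_t-\tilde f_t|\le\Delta R_t,\qquad|\tilde f_t|\le\beta|G_t|R_t,\qquad\Delta=4\pi n/d+4\cdot2^{-n}.
\end{equation}

Condition on the scheduling of all records. In both the true and the simulated experiment, $y(t)$ is Gaussian with unit variance given the past. Let $r(t)$ be the difference of the two conditional means. The method chooses its inputs by the same rule in both experiments. By the chain rule, the Kullback-Leibler divergence of the true from the simulated experiment is $\frac12\sum\E[r(t)^2\mid p]$. Here the sum runs over all records and the expectation refers to the true system. Note that $r(t)=0$ for $t\le L$.

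In the process case, $r(t+L)=(f_t-\tilde f_t)u(t)$, so $\E[r(t+L)^2\mid p]\le N^2\Delta^2R_t^2$. In the noise case, $r(t+L)=(f_t-\tilde f_t)e(t)-\tilde f_tr(t)$, so~\eqref{eq:close} gives
\[
\E[r(t+L)^2\mid p]\le\Delta^2\sum_{0\le j<t/L}R_{t-jL}^2\prod_{i=0}^{j-1}(\beta G_{t-iL}R_{t-iL})^2 .
\]
The factors in each term depend on disjoint parts of $p$. By~\eqref{eq:small}, the right-hand side has mean at most $2\Delta^2$. In both cases, Pinsker's and Jensen's inequalities bound the total variation distance between the two experiments by $N^{3/2}\Delta$ plus a negligible term. This tends to zero by the choice of $d$. Hence, the test accepts with probability at least $2/3-o(1)$.

\emph{Step 5: uniform pairs.} In a validation record, only $t=1$ can be planted, and its value $b$ affects only $y(L+1)$. As $b$ is independent of the rest and $\E\cos(2\pi b/d)=0$, we have $\E Y=0$ and $\E Y^2\le2$, whichever predictor was returned. The test accepts with probability at most $2/s+o(1)$. Together with Step~4, this contradicts~\ref{ass:lwe}. The further statements follow from Lemma~\ref{lem:class}.
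\end{proof}

We do not claim that the systems above are well-conditioned. If the number of scheduling signals may grow, then this can be arranged as well.

\begin{cor}\label{cor:cond}
Let the scheduling vector have $\NP\le s$ independent components with a common distribution that satisfies~\ref{ass:mu}. Under~\ref{ass:lwe}, no polynomial-time method with white scheduling achieves~\eqref{eq:goal} with probability at least $2/3$ for all $s$, all $\NP$ and all well-conditioned systems that satisfy~\ref{ass:class}.
\end{cor}
\begin{proof}
Take $\NP=\Lambda$, $L=\Lambda+1$ and $G_t=1$, and let the $j$-th of the $\Lambda$ factors in~\eqref{eq:f} use $p_j(t+j)$. Different times now use disjoint variables. Every time can thus be planted, and the proofs of Lemma~\ref{lem:class} and Theorem~\ref{thm:hard} apply without the gate.

Take the first and last layers to be real. The Gramians are block diagonal with respect to the layers. Up to a factor $\beta^2$ in $Q_1$, each block of an inner layer has the eigenvalues $(1\pm\E\Pi^2)/2$, where $\Pi$ is the product of the factors before or after that layer. Here $\E\Pi^2=\prod(1-\alpha_j^2)/(1+\alpha_j^2)$, and the product contains the weight $n^{-2}/2$. The eigenvalues are therefore at least $n^{-4}/5$. The scalar blocks of the two outer layers are at least $\beta^2/2$. Hence, $P_1,Q_1\succeq I/s$ for large $c_1$.
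\end{proof}

\section{LPV-SS Realization under Replayed Scheduling}\label{sec:replay}

We return to arbitrary dimensions and to the full class $\cS_\mu(s)$. In this section and in the Appendix, $X\lesssim Y$ and $X=O_s(Y)$ both mean that $|X|\le s^cY$ for an absolute constant $c$. Put
\[
W=s^2,\qquad\gamma=1-s^{-2},\qquad\tau=s^{-c_0},\qquad P=P_\gamma,\qquad Q=Q_\gamma .
\]
The constants hidden in $\lesssim$ do not depend on $c_0$, which is chosen sufficiently large at the end. Since the classes increase with $s$, we may assume that $s$ exceeds any given absolute constant. As $\rho/\gamma=s/(s+1)$, we have $|P|,|Q|\lesssim1$. Moreover,
\begin{equation}\label{eq:lyap}
Q=\sum_iC_i^\top C_i+\gamma^{-2}\sum_iA_i^\top QA_i,\qquad\E X_kX_k^\top\preceq\gamma^{2k}P .
\end{equation}

\subsection{Experiment}

Draw independent white blocks of length $W$: one lead-in $\sigma$, $M$ pasts $\varsigma^b$, and $M$ futures $\nu^a$. Draw also $M$ single values $\pi^c$ from $\mu$. The \emph{patterns} are the concatenations
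\[
(\sigma,\varsigma^b,\nu^a)\quad\text{and}\quad(\sigma,\varsigma^b,\pi^c,\nu^a),\qquad1\le a,b,c\le M .
\]
In one record, without resetting the system, play every pattern $J$ times. Precede each play by $W$ fresh white samples. The input is i.i.d.\ $\mathcal N(0,I)$ throughout. A window of length $W$ meets at most one play, so the scheduling on it is exactly white.

Write a future in time order as $(\nu_1,\ldots,\nu_W)$ and a past as $(\varsigma_W,\ldots,\varsigma_1)$. Let $\mathcal O$ have the block rows, and $\mathcal R$ the block columns,
\[
\frac{\gamma^{-k}}{\sqrt M}\,\cC(\nu^a_{k+1})\cA(\nu^a_k)\cdots\cA(\nu^a_1),\qquad
\frac{\gamma^{-k}}{\sqrt M}\,\cA(\varsigma^b_1)\cdots\cA(\varsigma^b_k)\cF(\varsigma^b_{k+1}),
\]
respectively, for $0\le k<W$ and $1\le a,b\le M$. With $F_i=[\,B_i\ \ K_i\,]$, define
\begin{equation}\label{eq:hankel}
H=\mathcal O\mathcal R,\qquad H^A_i=\mathcal OA_i\mathcal R,\qquad H^F_i=\mathcal OF_i,\qquad H^C_i=C_i\mathcal R .
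\end{equation}
These matrices replace the selected Hankel matrices of~\cite{Cox16,Cox18}. Their rows and columns are indexed by random scheduling blocks rather than by strings of indices. A single product $C_iA_j\cdots A_kF_l$ can be exponentially small for every choice of indices, whereas random blocks capture the total energy of these products.

\begin{lem}\label{lem:data}
For every $c_0$, there are $M$ and $J$, polynomial in $s$, such that the following holds for large $s$ with probability at least $1-1/s$. First,
\begin{equation}\label{eq:gramerr}
|\mathcal O^\top\mathcal O-Q|\le\tau^4,\qquad|\mathcal R\mathcal R^\top-P|\le\tau^4 .
\end{equation}
Second, a polynomial-time computation on the data gives estimates $\tilde H,\tilde H^A_i,\tilde H^F_i,\tilde H^C_i$ of~\eqref{eq:hankel} and $\hat D_i$ of $D_i$, each with an error of norm at most $\tau^4$.
\end{lem}
\begin{proof}
See the Appendix.
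\end{proof}

\subsection{Realization}

Let $U\Sigma V^\top$ be the part of the singular value decomposition of $\tilde H$ with singular values above $\tau$. The model is
\begin{equation}\label{eq:model}
\hat A_i=U^\top\tilde H^A_iV\Sigma^{-1},\qquad
\hat F_i=[\,\hat B_i\ \ \hat K_i\,]=U^\top\tilde H^F_i,\qquad
\hat C_i=\tilde H^C_iV\Sigma^{-1},
\end{equation}
together with $\hat D_i$. No gap between the singular values is needed in the next lemma.

\begin{lem}\label{lem:real}
Let $c_0$ be large. On the event of Lemma~\ref{lem:data}, the model~\eqref{eq:model} has order at most $\NX$, and $\sum_i\hat A_i^\top\hat A_i\preceq\gamma I$ and $|\hat C_i|,|\hat F_i|\lesssim1$. For fresh white scheduling, its Markov coefficients satisfy
\begin{equation}\label{eq:markoverr}
\sum_{k\ge0}\big(\|\hat g_k-g_k\|_2+\|\hat h_k-h_k\|_2\big)\lesssim\tau .
\end{equation}
\end{lem}
\begin{proof}
The order is at most $\NX$, because $\operatorname{rank}H\le\NX$ and $|\tilde H-H|<\tau$. Put $T=U^\top\mathcal O$ and $S=\mathcal RV\Sigma^{-1}$. Then $|T|\lesssim1$ and $|S|\lesssim1/\tau$. As $\tilde HV\Sigma^{-1}=U$,
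\begin{equation}\label{eq:TS}
|\mathcal OS-U|,\ \ |\hat A_i-TA_iS|,\ \ |\hat C_i-C_iS|,\ \ |\hat F_i-TF_i|\ \le\ \tau^3 .
\end{equation}
Since $|TA_ix|\le|\mathcal OA_ix|$, equations~\eqref{eq:lyap} and~\eqref{eq:gramerr} give, for every $x\in\R^\NX$,
\begin{equation}\label{eq:key}
\sum_i|C_ix|^2+\gamma^{-2}\sum_i|TA_ix|^2\le|\mathcal Ox|^2+O_s(\tau^4)|x|^2 .
\end{equation}
We apply~\eqref{eq:key} twice. First, take $x=S\xi$ with $|\xi|=1$. The right-hand side is $1+O_s(\tau^2)$. By~\eqref{eq:TS}, $|\hat C_i|\le2$ and $\sum_i\hat A_i^\top\hat A_i\preceq\gamma^2(1+O_s(\tau^2))I\preceq\gamma I$ for large $c_0$.

Second, take $x=(I-ST)P^{1/2}\xi$ with $|\xi|=1$. Then $|x|\lesssim1/\tau$ and, by~\eqref{eq:TS},
\[
\mathcal Ox=(I-UU^\top)\mathcal OP^{1/2}\xi+O_s(\tau^3).
\]
By~\eqref{eq:gramerr} and $|(I-UU^\top)\tilde H|\le\tau$,
\begin{equation}\label{eq:resid}
|(I-UU^\top)\mathcal OP^{1/2}|^2\le|(I-UU^\top)H|^2+O_s(\tau^4)\lesssim\tau^2 .
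\end{equation}
The right-hand side of~\eqref{eq:key} is thus $O_s(\tau^2)$. With~\eqref{eq:TS}, it follows that
\begin{equation}\label{eq:defect}
|(\hat A_iT-TA_i)P^{1/2}|\lesssim\tau,\qquad|(\hat C_iT-C_i)P^{1/2}|\lesssim\tau .
\end{equation}

Let $\hat X_k$ be the analogue of $X_k$ for the model, and put $E_k=\hat X_k-TX_k$. With the matrix functions evaluated at $p(k+1)$, which is independent of $E_k$ and $X_k$,
\[
E_{k+1}=\hat\cA E_k+(\hat\cA T-T\cA)X_k .
\]
Let $\epsilon_k$ be the root mean square of the Frobenius norm of $E_k$. Then $\epsilon_0\lesssim\tau$. From $\E\hat\cA^\top\hat\cA\preceq\gamma I$, \eqref{eq:lyap} and~\eqref{eq:defect}, we get $\epsilon_{k+1}\le\gamma^{1/2}\epsilon_k+O_s(\tau)\gamma^k$. Hence, $\sum_k\epsilon_k\lesssim\tau$. The error in~\eqref{eq:markov} at lag $k+1$ is distributed as $\hat\cC E_k+(\hat\cC T-\cC)X_k$, whose norm $\|\cdot\|_2$ is $O_s(\epsilon_k+\tau\gamma^k)$. Summing over $k$ and adding the error in $\cD$ gives~\eqref{eq:markoverr}.
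\end{proof}

\subsection{Prediction error}

It remains to invert the estimated noise model, which is close to the true one only in the mean. This is possible because successive coefficients in a composition of filters share only one scheduling sample.

\begin{thm}\label{thm:easy}
Let $\mu$ satisfy~\ref{ass:mu}. There is an absolute constant $c$ such that, for every $s$ and every system in $\cS_\mu(s)$, the replay experiment and the computation of~\eqref{eq:model} use at most $s^c$ samples and operations, apart from the cost of sampling $\mu$. With probability at least $1-1/s$, the result is a model of the form~\eqref{eq:ss}--\eqref{eq:affine} such that:
\begin{enumerate}[label=(\alph*)]
\item its order is at most $\NX$;
\item $\hat\cA$ and $\hat\cA-\hat\cK\hat\cC$ are mean-square stable under white scheduling;
\item $V_\infty\le\Tr(\Se)+1/s$;
\item if the system is well-conditioned, then the order is $\NX$ and, after a constant change of state basis, every matrix of the model is within $1/s$ of the true one.
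\end{enumerate}
\end{thm}
\begin{proof}
Work on the event of Lemma~\ref{lem:data} and regard the model as fixed. Lemma~\ref{lem:real} gives (a) and the stability of $\hat\cA$.

On a validation record, call a signal \emph{admissible} if $v(t)=\sum_ip_i(t)v_i(t)$, where the $v_i(t)$ are square integrable functions of $u$, $e$ and $p(1),\ldots,p(t-1)$. Then $\|v(t)\|_2^2=\sum_i\|v_i(t)\|_2^2$. As $\E|p|^4\le s$, this gives $\|p_j(t)v(t)\|_2\lesssim\|v(t)\|_2$.

Let $Y$ be a matrix function of $p(t-k),\ldots,p(t)$ that is affine in $p(t-k)$, say $Y=\sum_jY_jp_j(t-k)$. Each $Y_j$ is the conditional expectation of $Yp_j(t-k)$ given the later scheduling values, so $\|Y_j\|_2\le\|Y\|_2$. Moreover, $Y_j$ is independent of $p_j(t-k)v(t-k)$. Hence,
\begin{equation}\label{eq:product}
\|Yv(t-k)\|_2\lesssim\|Y\|_2\,\|v(t-k)\|_2 .
\end{equation}
By~\eqref{eq:markov} and~\eqref{eq:inverse}, this applies to the coefficients of $\cH$, $\hat\cH$ and their inverses, and these filters preserve admissibility. Fix a finite horizon, and let $\tn v$ denote either $\max_t\|v(t)\|_2$ or $\sum_t\|v(t)\|_2$. From~\eqref{eq:stab}, \eqref{eq:markoverr} and~\eqref{eq:product}, we obtain, uniformly in the horizon,
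\begin{equation}\label{eq:gain}
\tn{\cH^{-1}v}\lesssim\tn v,\qquad\tn{(\hat\cH-\cH)v}\lesssim\tau\tn v .
\end{equation}
For large $c_0$, the gain of $\cH^{-1}(\hat\cH-\cH)$ is therefore at most $1/2$, and so
\begin{equation}\label{eq:invgain}
\tn{\hat\cH^{-1}v}\lesssim\tn v .
\end{equation}

To prove (c), use the maximum norm. We have
\[
\varepsilon-e=\hat\cH^{-1}\big((\cG-\hat\cG)u+(\cH-\hat\cH)e\big).
\]
The signal in parentheses is admissible and has norm $O_s(\tau)$ by~\eqref{eq:markoverr}. Hence, $\tn{\varepsilon-e}\lesssim\tau$. As $\varepsilon(t)-e(t)$ is independent of $e(t)$, we get $V_\infty\le\Tr(\Se)+O_s(\tau^2)$.

To prove (b), use the sum norm. Let $\xi(t+1)=(\hat\cA-\hat\cK\hat\cC)(p(t))\xi(t)$ with $\xi(1)$ fixed, and put $v=-\hat\cC\xi$. Then $\xi(t+1)=\hat\cA\xi(t)+\hat\cK v(t)$, and therefore
\[
(\hat\cH v)(t)=-\hat\cC(p(t))\hat\cA(p(t-1))\cdots\hat\cA(p(1))\xi(1).
\]
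Lemma~\ref{lem:real} and~\eqref{eq:invgain} give $\tn v\lesssim|\xi(1)|$. The stability of $\hat\cA$ and~\eqref{eq:product} then give $\sum_t\|\xi(t)\|_2\lesssim|\xi(1)|$ for every horizon, which proves mean-square stability.

To prove (d), note that $P\succeq P_1\succeq I/s$ and $Q\succeq Q_1\succeq I/s$. By~\eqref{eq:gramerr}, the $\NX$-th singular values of $H$ and of $\mathcal OP^{1/2}$ are at least $1/(2s)$. Hence, the order is $\NX$, and~\eqref{eq:resid} shows that $T$ is invertible with $|T^{-1}|\lesssim1$. By~\eqref{eq:TS} and~\eqref{eq:defect}, the matrices $T^{-1}\hat A_iT$, $T^{-1}\hat F_i$ and $\hat C_iT$ are within $O_s(\tau)$ of $A_i$, $F_i$ and $C_i$.

Finally, fix $c_0$ so large that the errors in (c) and (d) are at most $1/s$. Then $M$ and $J$ are fixed powers of $s$ by Lemma~\ref{lem:data}, and the record has length $O(M^3JW)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

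We have compared two experiments for the same class of LPV-SS systems with innovation noise and the same loss function. Under the LWE assumption, white scheduling admits no polynomial-time identification method, for any distribution that satisfies~\ref{ass:mu}. Consequently, no choice of input-output representation, kernel or optimization scheme can give a polynomial guarantee for this class and this experiment. Exact replay of white blocks does give such a guarantee, with all five matrix functions parameter-varying and without an increase of the model order.

Both results are worst-case statements, and the polynomials involved have high degrees that we have not optimized. For non-binary scheduling, the hard systems satisfy the moment bounds~\eqref{eq:stab}, but their gain along exceptional scheduling sequences can be large. Whether the lower bound persists for continuous distributions under polynomial bounds along every scheduling sequence is not settled here.

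\appendix[Proof of Lemma~\ref{lem:data}]

We bound three failure probabilities by $1/(3s)$ each. Note that $\gamma^{-2W}\le16$ and $\rho^W\le(\rho/\gamma)^W\le\exp(-s/2)$. The last quantity is smaller than any fixed negative power of $s$ for large $s$.

\emph{Sampled Gramians.} The matrices $\mathcal O^\top\mathcal O$ and $\mathcal R\mathcal R^\top$ are averages of $M$ i.i.d.\ terms. Their means are the sums~\eqref{eq:gram} over $k<W$, which differ from $Q$ and $P$ by $O_s(\exp(-s/2))$. By the fourth-moment bounds in~\ref{ass:class}, each term has a mean squared Frobenius norm $O_s(1)$. Take $M=s^c\tau^{-8}$ with a sufficiently large absolute constant $c$. Chebyshev's inequality then gives~\eqref{eq:gramerr}, and also
\begin{equation}\label{eq:pe}
\frac1M\sum_{j=1}^M\begin{bmatrix}1\\\pi^j\end{bmatrix}\begin{bmatrix}1\\\pi^j\end{bmatrix}^\top\succeq\frac12I,
\end{equation}
except with probability $1/(3s)$.

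\emph{One play.} Number the times within a play from $1$, and let $x$ be the state at its start. Stack the data as $w=(u(1),y(1),u(2),y(2),\ldots)$, and put $\eta=(u(1),e(1),u(2),e(2),\ldots)$. If the true predictor is started from zero at time $1$, then its state error evolves with $\tilde\cA$. Its prediction error is therefore $e(t)+\cC(p(t))\tilde\Phi_{t-1}x$. Hence,
\begin{equation}\label{eq:play}
w=\cM(\eta+\Psi x).
\end{equation}
Here $\cM$ is block lower triangular with identity diagonal blocks, and its $y$-rows contain the Markov coefficients along the pattern. The matrix $\Psi$ has zero $u$-rows and the $y$-rows $\cC(p(t))\tilde\Phi_{t-1}$. Both matrices depend only on the pattern.

Each of the at most $2M^3$ patterns is white. By Markov's inequality and a union bound, there is a number $\kappa$, polynomial in $s$ and $M$, such that the following holds except with probability $1/(3s)$. For every pattern, $\cM$, $\Psi$, and all products $\cA\cdots\cA$ and $\cA\cdots\cA\cF$ over consecutive times have norm at most $\kappa$. In addition, the rows of $\Psi$ for times $t>W$ have norm at most $\kappa\rho^W$. From now on, we condition on such patterns.

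\emph{Empirical covariances.} Let $x^j$ be the state at the start of the $j$-th play of the record. The $W$ fresh scheduling samples before the next play are independent of the earlier data. So, by~\eqref{eq:stab},
\[
\|x^{j+1}\|_2\le s\rho^W\kappa\big(\|x^j\|_2+O_s(1)\big)+O_s(1).
\]
As $s\rho^W\kappa\le1/2$ for large $s$, it follows that $\sup_j\|x^j\|_2\lesssim1$.

Let $\Xi$ be the average of $(\eta+\Psi x)(\eta+\Psi x)^\top$ over the $J$ plays of one pattern. The vectors $\eta$ are i.i.d.\ Gaussian, with a block diagonal covariance that is at least $I/s$. Each is independent of the data before its play, so the cross terms $\eta x^\top$ are martingale differences. Hence, the averages of $\eta\eta^\top-\E\eta\eta^\top$ and of $\eta x^\top$ have root mean square $O_s(J^{-1/2})$. The average of $xx^\top$ is positive semidefinite and has mean trace $O_s(1)$.

By Markov's inequality and a union bound, there is $\kappa'$, polynomial in $s$ and $M$ and independent of $J$, with the following property. Put $\delta=\kappa'(J^{-1/2}+\rho^W)$, and suppose that $\delta\le1/(2s)$. Then, except with probability $1/(3s)$, every pattern has $\Xi\succeq I/(2s)$, and the off-diagonal part of each block row of $\Xi$ for a time $t>W$ has norm at most $\delta$.

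\emph{Markov coefficients.} Write $\Xi=\cL\Omega\cL^\top$, with $\cL$ block unit lower triangular and $\Omega$ block diagonal. By~\eqref{eq:play} and uniqueness of this factorization, the triangular factor of the observed average of $ww^\top$ is $\cM\cL$. We take it as the estimate of $\cM$. For block indices $i>j$,
\[
\cL_{ij}=\big(\Xi_{ij}-\Xi_{i,<j}\,\Xi_{<j,<j}^{-1}\,\Xi_{<j,j}\big)\Omega_j^{-1},
\]
and both inverses have norm at most $2s$. If $j$ belongs to a time after the lead-in, then $|\cL_{ij}|\le2s(\delta+2s\delta^2)\le4s\delta$. Thus all Markov coefficients whose input time lies after the lead-in are estimated with error $O_s(\kappa\delta)$.

\emph{Hankel matrices.} Up to the known scaling factors, every block of $H$ is such a coefficient of a pattern $(\sigma,\varsigma^b,\nu^a)$. Similarly, the blocks of $\mathcal O\cA(\pi^c)\mathcal R$, $\mathcal O\cF(\pi^c)$, $\cC(\pi^c)\mathcal R$ and $\cD(\pi^c)$ are such coefficients of the patterns $(\sigma,\varsigma^b,\pi^c,\nu^a)$. All these matrices are therefore estimated with error $O_s(\kappa\delta)$.

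The last four are affine in $\pi^c$, with coefficients $H^A_i$, $H^F_i$, $H^C_i$ and $D_i$. We recover these by least squares over $c=1,\ldots,M$. By~\eqref{eq:pe}, the weights that produce each coefficient have squares summing to at most $2/M$, and so their absolute values sum to at most $\sqrt2$. The final errors are thus $O_s(\kappa\delta)$. Taking $J$ to be a sufficiently large power of $s$ makes them at most $\tau^4$. \hfill$\square$

\end{document}
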